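# High-Rate Pareto-Optimal Coding for Collaborative Intelligence with Generic Linear Sub-Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-stream collaborative intelligence (CI), an edge device sends several feature tensors to the cloud, where they are decoded separately and passed to a fixed multi-task network. Bit allocation for such systems has relied on distortion-rate surfaces fitted to a particular codec. We study the limits over all codecs, in the high-rate regime, with squared error at the task outputs. For every linear edge sub-model and almost every linear cloud sub-model, we determine all achievable distortion exponents and the complete Pareto set. The numbers of streams and tasks and the tensor sizes are arbitrary. The result extends to ReLU networks with a generic fully connected first cloud layer and generic biases, among codes whose feature error tends to zero. The optimal codes use interference alignment, and they can beat Gaussian random codes by an arbitrarily large factor in rate. For linear systems with two streams, we remove the genericity assumption. For three streams it cannot be removed: the optimal exponent of a 3-stream 2-task system is discontinuous in a weight, and at rational weights it equals a sum-difference constant from the arithmetic Kakeya problem.

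## I. Introduction

Collaborative intelligence divides a neural network into an edge sub-model and a cloud sub-model. When the division crosses skip connections, several tensors must be transmitted under one bit budget. When the cloud also performs several tasks, those tasks compete for the budget.

Alvar and Bajić [1] studied this problem by fitting the surfaces

$$D_i\approx\gamma_i+\sum_{j=1}^N\alpha_{i,j}2^{-\beta_{i,j}R_j}\tag{1}$$

to measurements of a standard codec. Within this model, they found the Pareto set for 2 streams and $k$ tasks, and bounded it for 3 streams and 2 tasks. The exponential form was motivated by distortion-rate theory. This raises a more basic question: which exponents can the *best* codec achieve, and how should it allocate its bits?

The question differs from ordinary source coding because each stream has its own decoder and the network that combines the streams is fixed. For example, let the features be $(2S,S,3S)$ for a scalar source $S$, and let two tasks compute $y_1-y_2$ and $y_3-2y_2$. Quantizing each feature with $R$ bits gives distortion of order $2^{-2R}$. Now consider the six vectors $(a,b,a+b)$ with distinct $a,b\in\{0,1,3\}$, a configuration that appears in [18]. Each stream takes only three values, yet the two tasks agree and take six values. Our results turn this into distortion below $2^{-2(1.63)R}$ at high rate.

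We determine how far such gains can go. All results concern squared output error and the first-order behavior at high rate. The contributions are:

- A reverse water-filling solution for generic linear single-task systems, optimal over all codes (Section IV).
- The exponent region and complete Pareto set of generic linear $N$-stream $k$-task systems, with a converse valid for all weights (Section V).
- An extension to generic ReLU networks, for codes with vanishing feature error (Section V-B).
- The exponent region of every linear 2-stream $k$-task system (Section V-C).
- A linear 3-stream 2-task system whose exponent is the Katz–Tao sum-difference constant (Section V-D).

Section II discusses earlier work, and Section III sets up the problem. Sections IV and V give the results, Section VI evaluates them on examples, and Section VII concludes. Longer proofs are in the appendices.

## II. Related work

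The closest work is [1]. Its surfaces describe a given codec over a finite range of rates, so they do not conflict with the limits derived here. They do have a different shape. Under (1), the exponent of $D_i-\gamma_i$ is set by the single slowest term, whereas an optimal code can pool the rates of several streams. Rate-distortion limits for machine tasks are studied in [2], [3], and multi-task representations in [4], [5]. Our subject is the additional cost of separate decoders followed by a fixed network.

With two streams, this architecture is an instance of the broadcast coordination problem of Cuff, Permuter and Cover [6], who gave inner and outer bounds. It is also related to multiple description coding [7], [8]. There, however, the central decoder is free to be designed.

Our codes borrow from real interference alignment [9], [10], which builds nearly invariant alphabets from monomials in the channel gains. Discontinuity at rational gains was found for interference channels in [11]. Alignment and field extensions also give optimal repair of storage codes [12], [13], and alignment of finite sets is used for generic distributed computation in [14]. Tao [19] uses polynomial alphabets to bound sum-difference constants from below. A source code has a further requirement: its outputs must cover a whole ball, at a different resolution for each task.

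Our converse uses the finiteness criterion for Brascamp–Lieb inequalities [15], in the entropy form of [16]. We apply it along a chain of subspaces of Harder–Narasimhan type [17], at several resolutions simultaneously. These tools are known. The contribution here is the matching pair of coding theorems.

## III. Preliminaries

### A. CI systems and codes

The source $S\in\mathbb R^e$ has a density, finite differential entropy and finite second moment. The edge computes

$$X=f(S)\in\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_N},$$

and $\pi_j$ denotes the projection onto the $j$-th tensor. Task $i\in\{1,\dots,k\}$ is a fixed map $\psi_i:\mathbb R^d\to\mathbb R^{m_i}$.

A *code* maps $n$ independent source samples $S^n$ to a reconstruction $Y^n\in(\mathbb R^d)^n$ with countably many possible values. Since stream $j$ is decoded alone, its average rate is

$$R_j=\tfrac1nH(\pi_jY^n).$$

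Logarithms are binary. The edge device chooses all streams together. If each tensor determines $S$, separate encoders can implement the same code.

### B. Task distortion

The distortion of task $i$ is

$$D_i=\frac1n\sum_{s=1}^n\mathbb E\,|\psi_i(X_s)-\psi_i(Y_s)|^2 .$$

**Definition 1.** A pair $(\mathbf r,\boldsymbol\delta)\in\mathbb R_+^N\times\mathbb R_+^k$ is *achievable* if there are codes indexed by $\rho\to\infty$, with arbitrary block lengths, such that

$$R_j\le r_j\rho+o(\rho),\qquad D_i\le 2^{-2\delta_i\rho+o(\rho)}\qquad\text{for all }i,j.$$

For fixed $\boldsymbol\delta$, the achievable vectors $\mathbf r$ form a convex set by time sharing, and a closed set by a diagonal argument.

### C. Linear systems and genericity

A system is *linear* if $f(S)=BS$ and $\psi_i(y)=A_iy$. Let $E=B\mathbb R^e$. This may be a proper subspace of $\mathbb R^d$, as happens when one tensor is computed from another.

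For a nonempty set $I$ of tasks, let $A_I$ be the matrix obtained by stacking the $A_i$, $i\in I$. Define

$$T_I=A_IE,\qquad t_I=\dim T_I,\qquad L_I=E+\ker A_I .$$

Thus $L_I$ consists of the reconstructions whose outputs on $I$ could have come from a source vector.

**Definition 2.** Let $\mathbb F_I$ be the field of real numbers that are algebraic over the field generated by the entries of the orthogonal projector onto $L_I$. The system is *non-resonant* if, for every $I$, the matrix $A_I$ maps any $t_I$ or fewer linearly independent vectors of $L_I\cap\mathbb F_I^d$ to linearly independent vectors.

**Lemma 1.** Suppose $A_i=M_iW$ for all $i$, and let $\mathbb K$ be the field generated by the entries of $B,M_1,\dots,M_k$. If the entries of $W$ are algebraically independent over $\mathbb K$, the system is non-resonant. In particular, for every $B$, Lebesgue-almost every $(A_1,\dots,A_k)$ gives a non-resonant system.

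*Proof.* See Appendix A. ∎

## IV. Multi-stream single-task systems

For a task set $I$, define

$$\mathcal P_I=\Big\{\mathbf r:\ \text{some random subspace }U\subseteq L_I\text{ has }\ \mathbb E\dim U\ge t_I\ \text{ and }\ \mathbb E\dim\pi_jU\le r_j\ \ \forall j\Big\},\tag{2}$$

where $U$ takes finitely many values. Only finitely many dimension vectors occur, so $\mathcal P_I$ is a polyhedron.

The first condition in (2) counts $\dim U$, rather than $\dim A_IU$. Directions that the cloud network annihilates therefore contribute to output precision. This is the gain from alignment.

In the rest of this section we drop the index $I$. Assign a price $\mu_j>0$ to each stream, and for $u\ge0$ form the Lagrangian

$$J_u(U)=\sum_j\mu_j\dim\pi_jU-u\dim U,\qquad U\subseteq L.$$

Since $\pi_j(U\cap U')\subseteq\pi_jU\cap\pi_jU'$, we have $J_u(U+U')+J_u(U\cap U')\le J_u(U)+J_u(U')$.

Suppose $U$ minimizes $J_u$ within $L$, and $U'$ minimizes $J_{u'}$ within $L'$, where $u\le u'$ and $L\subseteq L'$. Then

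$$J_{u'}(U+U')-J_{u'}(U')\le J_{u'}(U)-J_{u'}(U\cap U')\le J_u(U)-J_u(U\cap U')\le0 .$$

Hence $U+U'$ is also a minimizer for $(u',L')$. It follows that there is a largest minimizer $U(u)$, and that **$U(u)$ is nondecreasing in both $u$ and $L$**. It equals $0$ for small $u$ and $L$ for large $u$. For $u>0$,

$$L\cap\textstyle\bigoplus_j\pi_jU(u)=U(u),\tag{3}$$

because the left side contains $U(u)$ and has the same projections.

Choose $0=u_0<u_1<\dots<u_{\bar q}<u_{\bar q+1}=\infty$ so that $U(u)$ has a constant value $U^q$ on each interval $(u_q,u_{q+1})$. By continuity, both $U^{q-1}$ and $U^q$ minimize $J_{u_q}$. Therefore, for $U^{q-1}\subseteq U\subseteq U^q$,

$$\sum_j\mu_j\big(\dim\pi_jU-\dim\pi_jU^{q-1}\big)\ge u_q\big(\dim U-\dim U^{q-1}\big),\tag{4}$$

with equality at $U=U^q$.

If $t>0$, pick $q$ with $\dim U^{q-1}<t\le\dim U^q$, and mix these two subspaces so that the mean dimension is $t$. This mixture minimizes $\mathbb EJ_{u_q}(U)$, so it has the least price among all choices in (2). Summing the equalities in (4) gives

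$$\min_{\mathbf r\in\mathcal P}\ \boldsymbol\mu\cdot\mathbf r=\int_0^\infty\big[t-\dim U(u)\big]^+du .\tag{5}$$

For $t=0$, both sides vanish. Equation (5) is a reverse water-filling rule: each dimension of $U^q/U^{q-1}$ costs $u_q$, and the encoder buys the $t$ cheapest dimensions.

**Theorem 1.** In a linear single-task system with $\delta>0$, every achievable pair $(\mathbf r,\delta)$ has $\mathbf r\in\delta\mathcal P$. If the system is non-resonant, every such pair is achievable.

*Proof.* This is the case $k=1$ of Theorem 2. ∎

Theorem 1 also covers scalarized multi-task systems. A sum $\sum_iw_iD_i$ with fixed positive weights has the same exponent as the single task obtained by stacking all outputs.

## V. Multi-stream multi-task systems

Let $\boldsymbol\delta\ne0$, let $v_1<\dots<v_{\bar l}$ be its distinct positive entries, and put $v_0=0$. Define

$$I_l=\{i:\delta_i\ge v_l\},\qquad \Delta_l=v_l-v_{l-1},\qquad \mathcal R(\boldsymbol\delta)=\sum_{l=1}^{\bar l}\Delta_l\,\mathcal P_{I_l},\tag{6}$$

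where the last sum is a Minkowski sum. The set $I_l$ contains the tasks that still need refinement in the $l$-th range of scales. The following is our main result.

**Theorem 2.** In every linear $N$-stream $k$-task system, an achievable pair $(\mathbf r,\boldsymbol\delta)$ satisfies $\mathbf r\in\mathcal R(\boldsymbol\delta)$. If the system is non-resonant, every $\mathbf r\in\mathcal R(\boldsymbol\delta)$ is achievable, with block length one.

*Proof.* See Appendices B and C. ∎

### A. Pareto set for $N$-stream $k$-task CI systems

Take $\rho$ to be the total bit budget. Call $\boldsymbol\delta$ *feasible* if it is achievable with $\sum_jr_j\le1$. A feasible vector is *Pareto-optimal* if no other feasible vector is at least as large in every entry. It is *weakly Pareto-optimal* if no feasible vector is strictly larger in every entry.

Let $\tau(I)$ be the value of (5) for $\mathcal P_I$ with all $\mu_j=1$, and put $\tau(\emptyset)=0$. Let $\mathcal F_I$ be the face of $\mathcal P_I$ on which this minimum is attained.

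**Theorem 3.** Consider a non-resonant linear system in which no task is constant on $E$.

1. A vector $\boldsymbol\delta$ is feasible if and only if $\sum_l\Delta_l\tau(I_l)\le1$. It is weakly Pareto-optimal if and only if equality holds.
2. It is Pareto-optimal if and only if equality holds and $\tau(\mathcal I_i\cup\{i\})>\tau(\mathcal I_i)$ for every $i$, where $\mathcal I_i=\{i':\delta_{i'}>\delta_i\}$.
3. The allocations within the budget that attain a weakly Pareto-optimal $\boldsymbol\delta$ are exactly those in $\sum_l\Delta_l\mathcal F_{I_l}$.

*Proof.* A linear function is minimized over a Minkowski sum exactly when it is minimized over each summand. With Theorem 2, this gives the feasibility criterion and part 3.

Lowering an exponent preserves feasibility, so it suffices to test small increases. Adding $\eta$ to every exponent raises $\sum_l\Delta_l\tau(I_l)$ by $\eta\,\tau(\{1,\dots,k\})>0$. Adding a small $\eta$ to $\delta_i$ alone changes it by $\eta[\tau(\mathcal I_i\cup\{i\})-\tau(\mathcal I_i)]$. These two observations give the optimality criteria. ∎

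The weak Pareto set is thus a union of at most $k!$ polytopes. Each is the convex hull of the sets $\mathcal F_I/\tau(I)$ along one maximal chain of nonempty task sets.

### B. ReLU networks

Now let $f$ and $\psi=(\psi_1,\dots,\psi_k)$ be continuous, and affine on each piece of a finite polyhedral partition. Call the system *regular* if $X$ almost surely lies in the interior of a piece of $\psi$.

A *cell* $c$ is a pair consisting of a piece of $f$ and a piece of $\psi$ that contain $S$ and $X$, respectively, with joint probability $p_c>0$. On this cell, $X=B_cS+b_c$ and $\psi_i$ has Jacobian $A_{c,i}$. These matrices form a linear system, with polyhedra $\mathcal P_{c,I}$.

A family of codes is *faithful* if $\frac1n\sum_s\mathbb E|X_s-Y_s|^2\to0$, however slowly.

**Theorem 4.** Suppose the system is regular and the linear system of every cell is non-resonant. Then $(\mathbf r,\boldsymbol\delta)$ is achievable by faithful codes if and only if $\mathbf r\in\mathcal R(\boldsymbol\delta)$, where (6) is formed with $\mathcal P_I=\sum_cp_c\mathcal P_{c,I}$.

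*Proof.* See Appendices B and C. ∎

Suppose the cloud is a ReLU network whose inputs all pass first through one fully connected layer $W$. Then $A_{c,i}=M_{c,i}W$, where $M_{c,i}$ depends only on the other weights and the activation pattern. Lemma 1 gives non-resonance for almost every $W$. Regularity holds for almost all biases, since each pre-activation has only countably many atoms before its bias is added.

### C. 2-stream $k$-task CI systems

With two streams, no genericity is needed. View each $\mathbb R^{d_j}$ as a subspace of $\mathbb R^d$. For a task set $I$, put

$$T^j=T_I\cap A_I\mathbb R^{d_j},\qquad a_j=\dim T^j,\qquad a_{12}=\dim(T^1+T^2).$$

**Theorem 5.** For every linear 2-stream system, the achievable region is given by (6) with $\mathcal P_I$ replaced by

$$\{\mathbf r:\ r_1\ge t_I-a_2,\quad r_2\ge t_I-a_1,\quad r_1+r_2\ge2t_I-a_{12}\}.\tag{7}$$

*Proof.* See Appendix D. ∎

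### D. 3-stream 2-task CI systems

With three streams, the arithmetic of the weights matters. For $\lambda\notin\{0,1\}$ and a scalar source, consider

$$X=(1-\lambda,\,1,\,2-\lambda)S,\qquad\psi_1(y)=y_1+\lambda y_2,\qquad\psi_2(y)=y_3+(\lambda-1)y_2.\tag{8}$$

Without compression, both tasks output $S$. Let $\sigma(\lambda)$ be the supremum of those $\delta$ for which $((1,1,1),(\delta,\delta))$ is achievable.

For rational $\lambda$, the *sum-difference constant* $\mathrm{SD}(\lambda)$ is the least number such that

$$H(a+\lambda b)\le \mathrm{SD}(\lambda)\max\{H(a),H(b),H(a+b)\}\tag{9}$$

for all finitely supported rational random variables $a,b$. Equivalently [19], [20], one may let $(a,b)$ range over a finite subset of $\mathbb Q^2$ and replace each entropy by the logarithm of the number of values taken.

**Theorem 6.** In system (8), $\sigma(\lambda)=2$ for irrational $\lambda$, and $\sigma(\lambda)=\mathrm{SD}(\lambda)$ for rational $\lambda$.

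*Proof.* See Appendix E. ∎

By [19, Theorem 1.3], $2-\mathrm{SD}(p/q)$ is of exact order $1/\log(2+|p|+|q|)$ for coprime $p,q$. Hence $\sigma$ is discontinuous at every rational point of its domain.

The example in Section I is $\lambda=-1$. Its exponent lies between $1.77898$ and $11/6$ [18], [21]; see [22] for recent progress. To our knowledge, its value is unknown. Any formula for the exponents of all $3\times2$ systems would have to determine it.

## VI. Examples

### A. Closed forms

Suppose $e\le d$ and the entries of $B,A_1,\dots,A_k$ are jointly algebraically independent. Fix a task set with $m$ outputs in total, and drop its index. Then

$$t=\min(e,m),\qquad \kappa:=\dim\ker A=[d-m]^+,\qquad\dim L=t+\kappa.$$

Any $t+\kappa$ coordinates determine a vector of $L$. Otherwise $t=e$, and there would be a linear relation among the columns of $AB$ and some $\min(m,d)-e$ columns of $A$. Those columns are independent for some choice of $(A,B)$, and hence for our choice.

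Suppose all tensors have a common size $w$ that divides $t+\kappa$. Then any $(t+\kappa)/w$ tensors determine a vector of $L$. Averaging over such sets gives $\sum_j\dim\pi_jU\ge\frac{d}{t+\kappa}\dim U$, with equality at $U=L$. Thus

$$\tau=\frac{t\,d}{t+\kappa}.\tag{10}$$

For scalar streams, the entire polyhedron is explicit. With the rates sorted in increasing order,

$$\mathcal P=\{\mathbf r\ge0:\ r_{(1)}+\dots+r_{(\kappa+s)}\ge s,\quad s=1,\dots,t\}.\tag{11}$$

These inequalities are necessary because any $\kappa+s$ coordinates, together with $t-s$ others, determine a vector of $L$. For sufficiency, take $\theta$ uniform on $(0,1)$ and let $U=\{y\in L:y_j=0\text{ whenever }r_j\le\theta\}$. Then $\mathbb E\dim\pi_jU\le r_j$, and

$$\mathbb E\dim U\ge\sum_{i\le t+\kappa}\min(r_{(i)},1)\ge t.$$

The last step holds because, if $a$ of these terms are below one, they sum to at least $a-\kappa$.

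For instance, take a scalar source, four scalar streams and three scalar tasks. Then $\tau(I)=1,\frac43,2$ for $|I|=1,2,3$. On the sector $\delta_1\ge\delta_2\ge\delta_3$, the Pareto front is $\delta_1+\frac13\delta_2+\frac23\delta_3=1$.

### B. Comparison with conventional codes

Keep the assumptions of Section VI-A. Take a scalar Gaussian source, $N$ scalar streams and $2\le m\le N$ outputs, each required to have distortion at most $D$.

| Method | Total rate divided by $\frac12\log(1/D)$, as $D\to0$ |
|---|---|
| Reproduce every feature with distortion $O(D)$ | $N$ |
| El Gamal–Cover coding with a Gaussian test channel | at least $m$ |
| Optimal code, from (10) | $N/(N-m+1)$ |

The scheme in the second row has total rate $\sum_jh(Y_j)-h(Y|S)$, with constant streams omitted [7], [8]. The vector $AB$ is not in the span of any $m-1$ columns of $A$. Hence, for small $D$, some set $\mathcal J$ of $m$ streams has variances bounded away from zero. The corresponding columns are independent, so $(S,Y_{\mathcal J^c})$ determines $Y_{\mathcal J}$ to mean squared error $O(D)$. The rate is therefore at least

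$$\sum_{j\in\mathcal J}h(Y_j)-h(Y_{\mathcal J}|S,Y_{\mathcal J^c})\ge\frac m2\log\frac1D-O(1).$$

For $N=2m-2$, the last row equals $2$, so the gain is unbounded. The expression $N/(N-m+1)$ is also the optimal repair bandwidth in [12].

### C. Rounded weights

Stored weights are rational, but sufficiently fine rounding preserves almost all of the generic gain. In the setting of Lemma 1, let $\mathbf r\in\mathcal R(\boldsymbol\delta)$ and $\eta>0$. Then $(\mathbf r+\eta\mathbf 1,\boldsymbol\delta)$ is achievable for every $W'$ in some neighborhood of $W$.

Indeed, Appendix B attains this pair using finitely many finite patterns. The existence of patterns with the same numerical parameters is a first-order statement about $W'$ with coefficients in $\mathbb K$. By the Tarski–Seidenberg theorem [23], its truth depends only on the signs of finitely many nonzero polynomials over $\mathbb K$. None of them vanishes at $W$.

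## VII. Conclusion

We determined the high-rate distortion exponents and Pareto set of generic linear CI systems with any numbers of streams and tasks. The same description holds cell by cell for faithful coding of generic ReLU networks. Two-stream linear systems have a simple solution for all weights, while three-stream systems already contain a sum-difference problem.

The results are asymptotic. We do not bound the rate at which alignment becomes useful, or the complexity of encoding. Both questions remain open, as does the treatment of convolutional cloud layers, whose tied weights need not satisfy Definition 2.

## Appendix A: Proof of Lemma 1

We use the following fact. A matrix with $t$ rows, whose entries are algebraically independent over a field, maps any $t$ or fewer independent vectors over that field to independent vectors. This holds because some minor of the images is a nonzero polynomial in the entries.

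Fix $I$. Deleting dependent rows of $M_I$ leaves $\ker A_I$ unchanged. The remaining $m$ rows extend to an invertible matrix over $\mathbb K$, so the $md$ entries of $A_I=M_IW$ are algebraically independent over $\mathbb K$.

If $m\le\dim E$, then $t_I=m$ and $L_I=\mathbb R^d$. The field $\mathbb F_I$ consists of the real algebraic numbers, and the fact applies directly.

Otherwise $t:=t_I=\dim E<m$. The first $t$ rows $\Phi$ of $A_I$ are invertible on $E$. Choose a $(d-t)\times d$ matrix $\Pi$ over $\mathbb K$ with kernel $E$. We can then write

$$A_I=\begin{pmatrix}\Phi\\ \Gamma\Phi+Q\Pi\end{pmatrix}.$$

The matrices $\Phi,\Gamma,Q$ have $md$ entries in total, and the entries of $A_I$ are polynomials in them over $\mathbb K$. Their entries are therefore algebraically independent over $\mathbb K$.

Since $L_I=\ker Q\Pi$, the field $\mathbb F_I$ lies in the algebraic closure of $\mathbb K(Q)$. The entries of $\Phi$ are algebraically independent over that closure. Applying the fact to $\Phi$ proves non-resonance.

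For the last assertion, let $W$ stack the $A_i$. Algebraic independence fails only on the zero sets of countably many nonzero polynomials. ∎

## Appendix B: Achievability in Theorems 2 and 4

Fix a task set with $t\ge1$ and drop its index. A *pattern with base $K>1$* is a finite set $\mathcal G\subset L^w$, for some $w$, with the following property. For independent uniform $g,g'\in\mathcal G$ and every subspace $T'\subseteq T$,

$$\Pr\{A(g_a-g'_a)\in T'\text{ for all }a\le w\}\le K^{\dim T'-t}.\tag{12}$$

Its *rate vector* has entries $\log|\pi_j\mathcal G|/\log K$, where $\pi_j$ acts on all $w$ components.

**Lemma 2 (alignment).** Suppose the system is non-resonant and $\mathbf r\in\mathcal P$. For every $\eta>0$, there is a pattern with rate vector at most $\mathbf r+\eta\mathbf1$.

*Proof.* The admissible probability weights in (2) form a rational polytope. Up to an arbitrarily small increase in $\mathbf r$, we may therefore take $U$ uniform on a list $U_1,\dots,U_w$ with $\sum_a\dim U_a\ge wt$.

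The existence of a subspace of $L$ with prescribed $\dim U$ and $\dim\pi_jU$ is a first-order statement over the real closed field $\mathbb F$. By Tarski's transfer principle [23], it holds over $\mathbb F$ if it holds over $\mathbb R$. Thus each $U_a$ may be given a basis in $\mathbb F^d$.

Let $\Gamma_s\subset\mathbb F$ be the additive group generated by the monomials of degree at most $s$ in the entries of these bases. It is free abelian, and its rank $\nu_s\ge1$ grows at most polynomially. Given $\xi>0$, some $s$ therefore satisfies $\nu_{s+1}\le(1+\xi/2)\nu_s$.

Let $\mathcal A\subset\Gamma_s$ be the box $\{0,\dots,Q-1\}^{\nu_s}$ in an integer basis. Let $\mathcal G_a$ consist of the combinations of the basis of $U_a$ with coefficients in $\mathcal A$, and put $\mathcal G=\prod_a\mathcal G_a$.

Each coordinate of a vector in $\mathcal G_a$ lies in a box of side $O(Q)$ in $\Gamma_{s+1}$. For large $Q$, it takes at most $|\mathcal A|^{1+\xi}$ values. A vector of $\pi_jU_a$ is determined by $\dim\pi_jU_a$ of its coordinates, so

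$$|\pi_j\mathcal G|\le|\mathcal A|^{(1+\xi)\sum_a\dim\pi_jU_a}.\tag{13}$$

Now let $\dim T'=t'<t$. By non-resonance, $\{y\in L\cap\mathbb F^d:Ay\in T'\}$ has dimension at most $t'$ over $\mathbb F$. An affine subspace of dimension at most $t'$ contains at most $|\mathcal A|^{t'}$ points of a Cartesian power of $\mathcal A$. Conditioning on $g'$, the probability in (12) is thus at most

$$\prod_a|\mathcal A|^{t'-\dim U_a}\le|\mathcal A|^{w(t'-t)}.$$

Hence $\mathcal G$ is a pattern with base $|\mathcal A|^w$. Taking $\xi$ small in (13) gives the claimed rates. ∎

**Lemma 3 (covering).** Fix a pattern with base $K$ and rate vector $\mathbf r$. For $0<\epsilon<1/2$, put $\ell=\lceil\log_K(1/\epsilon)\rceil$. There is a set $\mathcal Y\subset L$ such that:

- its vectors have norm $O(\ell)$;
- $|\pi_j\mathcal Y|=O(\ell^{t+1}\epsilon^{-r_j})$ for every $j$;
- every point of the unit ball of $T$ is within $2\epsilon$ of $A\mathcal Y$.

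*Proof.* Let $z_{b,a}$, for $b\le\ell$ and $a\le w$, be independent standard Gaussian scalars. For $g=(g^1,\dots,g^\ell)\in\mathcal G^\ell$, put

$$y(g)=\sum_{b,a}z_{b,a}\,g^b_a.$$

Draw $g,g'$ independently and uniformly. Given $g,g'$, the vector $A(y(g)-y(g'))$ is Gaussian on the span $T'$ of the differences $A(g^b_a-g'^b_a)$.

These differences belong to a fixed finite set. Thus only finitely many spans occur, and the covariance on each span is bounded below independently of $\ell$. By (12), a given span $T'$ occurs with probability at most $\epsilon^{t-\dim T'}$. Consequently,

$$\Pr\{|Ay(g)-Ay(g')|\le\epsilon\}\le\sum_{T'}\epsilon^{t-\dim T'}\,O(\epsilon^{\dim T'})=O(\epsilon^t).$$

By Markov's inequality, we can fix $z$ so that this probability remains $O(\epsilon^t)$ and $\sum|z_{b,a}|=O(\ell)$.

Partition $T$ into cubes of diameter $\epsilon$. By Cauchy–Schwarz, the points $Ay(g)$ meet at least a constant times $\epsilon^{-t}$ cubes. The union $\Omega$ of these cubes has volume bounded below and lies in a ball of radius $O(\ell)$.

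A uniformly random translate of $\Omega$, with shift in a suitable ball of radius $O(\ell)$, contains any given point of the unit ball with probability at least a constant times $\ell^{-t}$. The unit ball has an $\epsilon$-net of size $2^{O(\ell)}$. By the union bound, $O(\ell^{t+1})$ translates cover this net.

Lift the shifts to $L$ by a fixed right inverse of $A|_L$, and add them to the vectors $y(g)$. This defines $\mathcal Y$. Finally, $\pi_jy(g)$ takes at most $|\pi_j\mathcal G|^\ell=O(\epsilon^{-r_j})$ values. ∎

**Successive refinement.** Put $\epsilon_l=2^{-v_l\rho}$. Suppose each $I_l$ has a pattern with rate vector $\mathbf r^l$. A layer with $t_{I_l}=0$ uses $y_l=0$ and no rate.

Start with $x_0\in E$ of norm $O(1)$. Given $x_{l-1}\in E$ of norm $O(\epsilon_{l-1})$, apply Lemma 3 with $\epsilon=\epsilon_l/\epsilon_{l-1}$, and rescale by a constant times $\epsilon_{l-1}$. This gives $y_l\in L_{I_l}$ with

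$$|y_l|=O(\rho\epsilon_{l-1}),\qquad|A_{I_l}(x_{l-1}-y_l)|=O(\epsilon_l).$$

Since $A_{I_l}L_{I_l}=A_{I_l}E$, there is $x_l\in E$ of norm $O(\epsilon_l)$ with $A_{I_l}x_l=A_{I_l}(x_{l-1}-y_l)$. We continue with $x_l$.

Let $y=\sum_ly_l$, so that $|y|=O(\rho)$. If $\delta_i=v_l$, including the case $l=0$, then

$$A_i(x_0-y)=A_ix_l-\sum_{l'>l}A_iy_{l'}=O(\rho\epsilon_l).$$

The logarithm of the number of possible values of $\pi_jy$ is at most $\rho\sum_l\Delta_lr^l_j+O(\log\rho)$.

**The code.** Regard a linear system as having one cell. Put $\gamma=2^{-\sqrt\rho}$ and $\bar S=\gamma\lfloor S/\gamma\rfloor$. The second-moment assumption gives $H(\bar S)=O(\sqrt\rho)$.

In cell $c$, apply successive refinement to $x_0=B_c(S-\bar S)/\gamma$, and output

$$Y=B_c\bar S+b_c+\gamma y.$$

For large $\rho$, we have $|Y-X|<\sqrt\gamma$. Thus $Y$ lies in the same piece of $\psi$ as $X$, and all distortion targets hold, unless $X$ is within $\sqrt\gamma$ of the boundary of its piece.

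By regularity, this exception has probability $o(1)$. When it occurs, quantize $S$ with step $\epsilon_{\bar l}$ and output the image under $f$. The maps are Lipschitz, so the targets again hold. Given $\bar S$, this output has $2^{O(\rho)}$ possible values.

Conditioning on $\bar S$, the cell and the exception indicator gives

$$H(\pi_jY)\le\rho\sum_cp_c\sum_l\Delta_lr_j^{c,l}+o(\rho).$$

The codes are faithful and have block length one. Apply Lemma 2 and let $\eta\to0$ sufficiently slowly. ∎

## Appendix C: Converse in Theorems 2 and 4

Write $[Z]_\epsilon$ for coordinatewise quantization with step $\epsilon$ in a fixed orthonormal basis, and $P_V$ for the orthogonal projection onto $V$. Linear maps act on blocks sample by sample.

We say that $G$ *locates* a block $Z$ modulo $V$ at scale $\epsilon$ if some function $\hat Z$ of $G$ satisfies

$$\frac1n\sum_s\mathbb E\,\mathrm{dist}(Z_s-\hat Z_s,V)^2\le\epsilon^22^{o(\rho)}.$$

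When no subspace is mentioned, $V=0$. We use two elementary facts.

**(F1)** If $G$ locates $Z$ at scale $\epsilon$, then $H([Z]_\epsilon|G)=o(n\rho)$. Indeed, an integer variable with second moment $x$ has entropy at most $\frac12\log(1+x)+O(1)$. Apply this to the coordinates of $([Z]_\epsilon-[\hat Z]_\epsilon)/\epsilon$ and use concavity.

**(F2)** If $G$ locates $Z$ modulo $V$ and modulo $V'$ at the same scale, it does so modulo $V\cap V'$. Indeed, $P_{(V\cap V')^\perp}z$ is a linear function of $(P_{V^\perp}z,P_{V'^\perp}z)$.

**Lemma 4.** Let $b_j:V\to V_j$ be surjective linear maps of Euclidean spaces, and let $\theta_j>0$. Suppose

$$\dim V'\le\sum_j\theta_j\dim b_jV'$$

for every subspace $V'\subseteq V$, with equality for $V'=V$. Then there is a constant $C$ such that, for all $n$, all $\epsilon>0$, all random $\zeta\in V^n$ and all discrete $G$,

$$H([\zeta]_\epsilon|G)\le\sum_j\theta_jH([b_j\zeta]_\epsilon|G)+Cn .$$

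*Proof.* Under these hypotheses, the Brascamp–Lieb constant is finite [15, Theorem 1.15]. By [16, Theorem 2.1],

$$h(Z)\le\sum_j\theta_jh(b_jZ)+C_0$$

for every $Z\in V$ with a bounded, compactly supported density.

Rescale to $\epsilon=1$. Let $z$ be a finitely supported random lattice point, and let $Z$ be $z$ plus an independent vector uniform on the unit cube. Then $h(Z)=H(z)$, and $h(b_jZ)\le H([b_jZ]_1)\le H([b_jz]_1)+O(1)$. Hence

$$H(z)\le\sum_j\theta_jH([b_jz]_1)+O(1).\tag{14}$$

For countable support, replace $z$ by zero outside a large ball. This raises each entropy on the right by at most one bit. Letting the ball grow proves (14) by lower semicontinuity of entropy.

Now put $z_s=[\zeta_s]_1$. Apply (14) to $z_s$ conditionally on $(G,z_1,\dots,z_{s-1})$. In the $j$-th term on the right, weaken the conditioning to $(G,[b_jz_1]_1,\dots,[b_jz_{s-1}]_1)$, and sum over $s$. Replacing $[b_jz_s]_1$ by $[b_j\zeta_s]_1$ costs $O(n)$ bits. ∎

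Fix codes achieving $(\mathbf r,\boldsymbol\delta)$, and fix prices $\mu_j>0$. Non-resonance is not used below.

**Step 1: reduction to cells.** Let $\Lambda_s$ be the cell of $S_s$ if $Y_s$ lies in the same piece of $\psi$ as $X_s$. Otherwise let $\Lambda_s=*$. Then $H(\Lambda)=O(n)$.

Regularity, faithfulness and Markov's inequality give $\frac1n\sum_s\Pr\{\Lambda_s=*\}\to0$. For a linear system, $\Lambda$ is constant and faithfulness is unnecessary.

Define

$$Z^c_s=(Y_s-b_c)\mathbf 1\{\Lambda_s=c\},\qquad S^c_s=S_s\mathbf 1\{\Lambda_s=c\}.$$

For $\alpha=(c,l)$, let $A_\alpha,L_\alpha,t_\alpha,U_\alpha(u)$ be the objects of Sections III and IV for cell $c$ and task set $I_l$. All statements about $\alpha$ are at scale $\epsilon_l=2^{-v_l\rho}$. The distortion bounds give

$$\frac1n\sum_s\mathbb E|A_\alpha(Z^c_s-B_cS^c_s)|^2\le\epsilon_l^22^{o(\rho)}.\tag{15}$$

In particular, a constant locates $Z^c$ modulo $L_\alpha$.

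**Step 2: charging information to the streams.** Choose breakpoints $u_q$ common to all the chains $U_\alpha(u)$, and denote their values by $U^q_\alpha$. Define

$$F^q_{\alpha,j}=\big[P_{(\pi_jU^q_\alpha)^\perp}\pi_jZ^c\big]_{\epsilon_l},\qquad F^q_\alpha=(F^q_{\alpha,j})_{j\le N}.$$

By (3) and (F2), $F_\alpha^q$ locates $Z^c$ modulo $U^q_\alpha$.

List the variables $F^q_\alpha$ in order of decreasing $q$, breaking ties by a fixed order on $\alpha$. Let $G^q_\alpha$ collect those that precede $F^q_\alpha$. Let $G^q$ collect all those with upper index at least $q$.

Each $F^q_{\alpha,j}$ is a function of $(\pi_jY^n,\Lambda)$. The chain rule, followed by additional conditioning, therefore gives

$$nR_j+O(n)\ge\sum_{q=1}^{\bar q}\sum_\alpha H(F^{q-1}_{\alpha,j}\,|\,G^{q-1}_\alpha).\tag{16}$$

We claim that

$$\sum_j\mu_jH(F^{q-1}_{\alpha,j}|G^{q-1}_\alpha)\ge u_q\,H(F^{q-1}_\alpha|G^{q-1}_\alpha)-o(n\rho).\tag{17}$$

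Drop the indices $\alpha,c,l$, and write $G$ for the conditioning variable. Let $V$ be the orthogonal complement of $U^{q-1}$ in $U^q$. Put

$$\zeta=P_VZ,\qquad C_j=P_{(\pi_jU^{q-1})^\perp}\pi_j.$$

Then

$$C_jZ=C_j\zeta+C_jP_{(U^q)^\perp}Z.$$

Since $G$ includes $F^q$, it locates the last term. Hence $(G,[\zeta]_\epsilon)$ locates every $C_jZ$, and $(G,F^{q-1}_j)$ locates $C_j\zeta$. By (F1),

$$H(F^{q-1}|G)\le H([\zeta]_\epsilon|G)+o(n\rho),\qquad H([C_j\zeta]_\epsilon|G)\le H(F^{q-1}_j|G)+o(n\rho).$$

For $V'\subseteq V$, we have

$$\dim C_jV'=\dim\pi_j(V'+U^{q-1})-\dim\pi_jU^{q-1}.$$

Thus (4) is exactly the hypothesis of Lemma 4 for the maps $C_j:V\to C_jV$ with $\theta_j=\mu_j/u_q$. This proves (17).

A constant locates $Z^c$ modulo $U^{\bar q}_\alpha=L_\alpha$, so $H(G^{\bar q})=o(n\rho)$ by (F1). Combining (16) and (17), and summing by parts, yields

$$\begin{aligned}n\sum_j\mu_jR_j&\ge\sum_{q=1}^{\bar q}u_q\big[H(G^{q-1})-H(G^q)\big]-o(n\rho)\\&=\sum_{q=0}^{\bar q-1}(u_{q+1}-u_q)H(G^q)-o(n\rho).\end{aligned}\tag{18}$$

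**Step 3: information about the source.** Fix $q$. By (15), $G^q$ locates $S^c$ at scale $\epsilon_l$ modulo the preimage

$$V_{c,l}=B_c^{-1}\big(U^q_\alpha+\ker A_\alpha\big).$$

This subspace has codimension $t_\alpha-\dim A_\alpha U^q_\alpha$. As $l$ increases, both $L_\alpha$ and $\ker A_\alpha$ grow. The monotonicity proved in Section IV therefore gives

$$V_{c,1}\subseteq V_{c,2}\subseteq\dots\subseteq V_{c,\bar l}.$$

Choose an orthonormal basis of $\mathbb R^e$ adapted to this chain. Let $\iota$ be an independent uniform index in $\{1,\dots,n\}$. The event $\Lambda_\iota=c$ has probability tending to $p_c>0$.

On this event, each coordinate of $S_\iota$ orthogonal to $V_{c,l}$ can be estimated from $(G^q,\iota)$ with mean squared error at most $\epsilon_l^22^{o(\rho)}$. Every coordinate has bounded conditional second moment. Bounding each coordinate's entropy by the Gaussian value at its finest available scale gives

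$$h(S_\iota\,|\,G^q,\Lambda,\iota,\ \Lambda_\iota=c)\le-\rho\sum_l\Delta_l\operatorname{codim}V_{c,l}+o(\rho).$$

If the label $*$ has probability $p>0$, the conditional second moment there is $O(1/p)$. Its contribution to the conditional entropy is at most $O(1+p\log(1/p))=O(1)$.

Finally,

$$H(G^q)+H(\Lambda)\ge I(S^n;G^q,\Lambda)\ge nh(S)-nh(S_\iota|G^q,\Lambda,\iota).$$

It follows that

$$H(G^q)\ge n\rho\sum_{\alpha=(c,l)}p_c\Delta_l\big(t_\alpha-\dim A_\alpha U^q_\alpha\big)-o(n\rho).$$

**Step 4: conclusion.** Substituting into (18) and letting $\rho\to\infty$ gives

$$\boldsymbol\mu\cdot\mathbf r\ge\sum_{\alpha=(c,l)}p_c\Delta_l\int_0^\infty\big(t_\alpha-\dim A_\alpha U_\alpha(u)\big)\,du.\tag{19}$$

The integrand is at least $[t_\alpha-\dim U_\alpha(u)]^+$. By (5),

$$\boldsymbol\mu\cdot\mathbf r\ge\min_{\mathbf r'\in\mathcal R(\boldsymbol\delta)}\boldsymbol\mu\cdot\mathbf r'.$$

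This holds for all positive $\boldsymbol\mu$, and by continuity for all nonnegative $\boldsymbol\mu$. Since $\mathcal R(\boldsymbol\delta)$ is a polytope plus $\mathbb R^N_+$, the separating hyperplane theorem gives $\mathbf r\in\mathcal R(\boldsymbol\delta)$. ∎

## Appendix D: Proof of Theorem 5

Fix a task set and put $L^j=L\cap\mathbb R^{d_j}$, so that $AL^j=T^j$. The vertices of (7) are

$$(t+a_1-a_{12},\ t-a_1)\qquad\text{and}\qquad(t-a_2,\ t+a_2-a_{12}).$$

*Converse.* By symmetry, assume $\mu_1\le\mu_2$. We have

$$J_u(U)=(\mu_1+\mu_2-u)\dim U-\mu_2\dim(U\cap L^1)-\mu_1\dim(U\cap L^2).$$

Since $L^1\cap L^2=0$, the chain $U(u)$ is $0,\ L^1,\ L^1+L^2,\ L$, with breakpoints $\mu_1,\ \mu_2,\ \mu_1+\mu_2$. The integral in (19) equals

$$\mu_1t+(\mu_2-\mu_1)(t-a_1)+\mu_1(t-a_{12}).$$

This is the price of the first vertex, so (19) proves the outer bound.

*Achievability.* Choose $y_1,\dots,y_t\in L$ whose images form a basis of $T$, with $a_1$ of them in $L^1$ and another $a_{12}-a_1$ in $L^2$. A subspace $T'$ contains at most $\dim T'$ of these images. Hence $\prod_a\{0,y_a\}$ is a pattern with base 2, and its rate vector is at most the first vertex.

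The second vertex is symmetric. Appendix B uses non-resonance only to produce patterns, so its code applies here. Time sharing gives the whole region. ∎

## Appendix E: Proof of Theorem 6

For both tasks together, $t=1$ and $L=\{(a,b,a+b)\}$. On $L$, both outputs equal $a+\lambda b$. Any finite $\mathcal G\subset L$ with at least two points, on which this output is injective, is a pattern with base $|\mathcal G|$. Appendix B therefore gives

$$\sigma(\lambda)\ge\frac{\log|\mathcal G|}{\max_j\log|\pi_j\mathcal G|}.\tag{20}$$

*Irrational $\lambda$.* Take $a,b\in\{0,\dots,Q-1\}$. The right side of (20) is at least $2\log Q/\log(2Q)$, which tends to 2. Conversely, the first two coordinates determine a vector of $L$, so $r_1+r_2\ge1$ on $\mathcal P$. Theorem 2 gives $\sigma(\lambda)\le2$.

*Rational $\lambda$.* Take a finite set that nearly attains $\mathrm{SD}(\lambda)$, and keep one pair for each value of $a+\lambda b$. Then (20) gives $\sigma(\lambda)\ge\mathrm{SD}(\lambda)$.

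For the converse, consider codes achieving $((1,1,1),(\delta,\delta))$. Put $\epsilon=2^{-\delta\rho}$ and

$$a=\lfloor\pi_1Y^n/\epsilon\rfloor,\qquad b=\lfloor\pi_2Y^n/\epsilon\rfloor .$$

The difference $\psi_2(y)-\psi_1(y)=y_3-y_1-y_2$ vanishes at $X$. Hence $\pi_3Y^n$ locates $\epsilon(a+b)$ at scale $\epsilon$. By (F1),

$$\max\{H(a),H(b),H(a+b)\}\le n\rho+o(n\rho).$$

Also, $a+\lambda b$ locates $S^n$ at scale $\epsilon$. The Gaussian entropy bound gives

$$H(a+\lambda b)\ge n\delta\rho-o(n\rho).$$

Inequality (9) extends to finitely supported vectors in $\mathbb Q^n$: apply a rational linear functional that is injective on the supports of $a$, $b$, $a+b$ and $a+\lambda b$. It extends to countable supports, up to an additive constant, by the truncation used in Lemma 4. Applying it to $(a,b)$ and dividing by $n\rho$ gives $\delta\le\mathrm{SD}(\lambda)$. ∎

## References

[1] S. R. Alvar and I. V. Bajić, "Pareto-optimal bit allocation for collaborative intelligence," *IEEE Trans. Image Process.*, vol. 30, 2021.

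[2] A. Harell *et al.*, "Rate-distortion theory in coding for machines and its applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2025.

[3] A. Enttsel and V. Corlay, "Model-aware rate-distortion limits for task-oriented source coding," arXiv:2602.12866, 2026.

[4] N. Stiles and G. W. Wornell, "Optimal multitask representations under a rate constraint: An information bottleneck analysis," arXiv:2610.30493, 2026.

[5] A. de Andrade, A. Harell, and I. V. Bajić, "Lossy common information in a learnable Gray-Wyner network," arXiv:2601.21424, 2026.

[6] P. Cuff, H. Permuter, and T. M. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] A. El Gamal and T. M. Cover, "Achievable rates for multiple descriptions," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[8] H. Wang and P. Viswanath, "Vector Gaussian multiple description with individual and central receivers," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

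[9] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] R. H. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] V. R. Cadambe, S. A. Jafar, H. Maleki, K. Ramchandran, and C. Suh, "Asymptotic interference alignment for optimal repair of MDS codes in distributed storage," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] I. Tamo, M. Ye, and A. Barg, "Optimal repair of Reed-Solomon codes: Achieving the cut-set bound," in *Proc. IEEE FOCS*, 2017.

[14] H. Sun, "Capacity of generic symmetric distributed linear computation: The geometry of relations," arXiv:2611.09636, 2026.

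[15] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

[16] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.

[17] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, vol. 212, 1975.

[18] N. H. Katz and T. Tao, "Bounds on arithmetic projections, and applications to the Kakeya conjecture," *Math. Res. Lett.*, vol. 6, 1999.

[19] T. Tao, "Sum-difference exponents for boundedly many slopes, and rational complexity," arXiv:2511.15135, 2025.

[20] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," *Period. Math. Hungar.*, vol. 78, 2019.

[21] M. Lemm, "New counterexamples for sums-differences," *Proc. Amer. Math. Soc.*, vol. 143, 2015.

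[22] A. Farnamfar, "A new record for the Katz-Tao sum-difference exponent," arXiv:2611.19594, 2026.

[23] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
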